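# Mutual information with an under-reported variable: the exact range of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sechidis et al. (2017) corrected the mutual information between an under-reported binary variable and a categorical target, and proved that their estimator is asymptotically normal. Their theorem concerns one fixed distribution in which every level of the target contains true negatives. We replace it by a uniform theorem whose condition is necessary and sufficient. Suppose that under-reporting is non-differential, that the prevalence and the sensitivity are fixed in $(0,1)$, and that the prevalence is known. Consider targets with $k$ levels, a proportion of at least $\delta\ge0$ true negatives in each level, and mutual information at least $\iota$. Here $\delta$ and $\iota$ lie below explicit constants, and $n\iota\to\infty$ with the sample size $n$. An estimator that is uniformly asymptotically normal, with a regularised form of their standard error, exists if and only if
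$$k/\ln k=o(\sqrt{n\iota})\quad\text{and}\quad k/\ln^3k=o\big(\delta\sqrt{n\iota}+\ln^2(n\iota)\big).$$
One explicit estimator gives valid intervals throughout this range. It also attains the minimax rate in probability, which we determine for every $k$.

*Keywords:* Under-reporting; Mutual information; Interval estimation; Minimax rate

## 1. Introduction

Survey participants often deny a stigmatised behaviour that they have, and rarely claim one that they lack. A study of smoking and health then sees only some of the smokers, and the reported association is weaker than the true one. Sechidis et al. [14] showed that knowing the true prevalence is enough to correct the mutual information (MI). Their main estimation result is a normal limit for the corrected estimator, from which they obtain interval estimates.

That result leaves three situations open. The target may have many levels, as diagnostic codes do. The effect may be weak relative to the sample size. Finally, some levels may consist almost entirely of true positives, as happens for a disease found almost only in smokers. If a level has no true negatives at all, the corrected estimator is undefined about half of the time, however large the sample is.

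We treat the three situations together, for non-differential under-reporting with fixed prevalence and sensitivity. Our contributions are the following.

- Point estimation: **Section 3** constructs an estimator and a standard error that remain finite for every distribution. It gives a linear expansion that is uniform over all distributions and all numbers of levels.
- Interval estimation: **Section 4** contains the main result, Theorem 3. It identifies exactly when uniform asymptotic normality with this standard error is possible for any estimator. For effects bounded away from zero, the range is $k=o(\sqrt n\ln n)$ if each level has at least a fixed proportion of true negatives. Without that assumption it shrinks to $k=o\big((\ln n)^2(\ln\ln n)^3\big)$. We also obtain valid intervals when the prevalence comes from an independent study of comparable size.
- Optimal accuracy: **Section 5** gives the minimax rate, in probability, inside and outside this range.

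## 2. Background material

Section 2.1 fixes the model, Section 2.2 states the theorem that we improve, and Section 2.3 reviews related work.

### 2.1. The under-reporting model

Let $X\in\{0,1\}$ and $Y\in\{1,\dots,k\}$, with $k\ge2$. The report $\widetilde X$ is $0$ when $X=0$. When $X=1$, it is $1$ with probability $s$, whatever the value of $Y$. We observe $n=2m$ independent copies of $(\widetilde X,Y)$. The prevalence $\gamma=p(x=1)$ and the sensitivity $s$ are fixed in $(0,1)$, and $s$ is unknown. Write
$$w=1/s,\quad a_y=p(x=1,y),\quad b_y=p(x=0,y),\quad p_y=a_y+b_y,\quad r_y=b_y/p_y,$$
with $r_y=1$ if $p_y=0$. With $\varphi(\theta)=\theta\ln\theta$ and $h$ the binary entropy,
$$I=I(X;Y)=h(\gamma)+\sum_y\big(\varphi(a_y)+\varphi(b_y)-\varphi(p_y)\big).\tag{1}$$
We denote by $\mathcal P(k,\delta,\iota)$ the class of distributions with prevalence $\gamma$, $\min_y r_y\ge\delta$ and $I\ge\iota$.

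Constants in $\lesssim$ and $\asymp$ depend only on $\gamma$ and $s$. The symbol $O_P$ is always uniform. Thus $Z=O_P(b)$ means that for each $\epsilon>0$ there are $C,n_0$, depending only on $\epsilon,\gamma,s$, such that $\Pr(|Z|>Cb)\le\epsilon$ for all $n\ge n_0$, all $k$ and all distributions.

### 2.2. Background on the corrected estimator

The estimator $\widehat I_\gamma$ of [14] substitutes $\widehat p(y)$, $\gamma\widehat p(y|\widetilde x=1)$ and their difference for $p_y$, $a_y$ and $b_y$ in (1). Put
$$\ell_0(y)=\ln\frac{r_y}{1-\gamma},\qquad \ell_1(y)=\ln\frac{1-r_y}{\gamma},$$
$$d=\ell_1-\ell_0,\qquad \beta=E[d(Y)|\widetilde X=1],\qquad \psi=\ell_0(Y)+w\widetilde X\big(d(Y)-\beta\big).\tag{2}$$
A product with $\widetilde X$ is zero when $\widetilde X=0$. Let $\sigma_0^2$ be the variance of this $\psi$.

**Theorem 1** *(Corrected estimator, asymptotic distribution; [14, Theorem 3]). For a fixed distribution with all $r_y>0$ and known $\gamma$, we have $\sqrt n(\widehat I_\gamma-I)\to\mathcal N(0,\sigma_0^2)$ in distribution.*

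The condition $r_y>0$ is implicit in [14], whose proof uses the delta method, and it is needed. If $r_y=0$, the estimate of $b_y$ has a centred, non-degenerate normal limit at scale $n^{-1/2}$. It is therefore negative with probability tending to $1/2$.

### 2.3. Background on estimation with many levels

For correctly reported data, Paninski [10] and Yu and Miao [16,17] give sufficient conditions for the normality of particular entropy estimators on growing or countable alphabets. Wu and Yang [15] and Jiao et al. [8] found the minimax rate $k/(n\ln k)+(\ln k)/\sqrt n$ for entropy. Related rates are known for divergences and the $L_1$ distance [4,7]. Under local privacy, where noise is added deliberately, power sums and entropy are studied in [1,6].

Under-reported data are positive and unlabelled data in the sense of [3]. For such data, Sakai et al. [11] obtain a parametric rate for the squared-loss MI in a linear model. We know of no result for Shannon's MI in this setting that goes beyond Theorem 1. The difficulty is that $b_y$ is a difference of observable quantities, so its noise does not vanish when $b_y$ does.

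Several of our tools are borrowed. Pairing polynomial approximation with moment-matching priors is the method of [9,2,15,8], and priors with bounded mean on a range quadratic in the degree appear in [15]. Entropy estimators based on truncated integrals occur in [13]. We also use the exchange of sample halves from [12] and Hoeffding's decomposition [5].

## 3. Estimating mutual information in under-reported scenarios

### 3.1. A standard error that stays finite

A level with about $np_y$ observations determines $r_y$ only to within about $(np_y)^{-1/2}$. We therefore stop the logarithm at that resolution.

**Definition 1** *(Regularised variance).* Let
$$r_y^*=\max\Big\{r_y,\frac{1-\gamma}{\sqrt{4+np_y}}\Big\}.$$
From now on $\ell_0(y)=\ln\big(r_y^*/(1-\gamma)\big)$, and $d,\beta,\psi$ are given by (2) with this $\ell_0$. Set $\sigma^2=\operatorname{Var}\psi$.

**Lemma 1** *(Regularised variance, size). For every distribution,*
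$$I\lesssim\sigma^2\asymp E\ell_0(Y)^2,\qquad \|\widetilde Xd\|_2+|\beta|\lesssim\sigma,\qquad E\psi^4\lesssim\sigma^2(1+\sigma\sqrt n).$$
*If all $r_y>0$, then also $\sigma^2+\sigma_0^2\lesssim E\ln^2\big(r_Y/(1-\gamma)\big)$.*

Appendix A.1 contains the proof. In the setting of Theorem 1, $\sigma=\sigma_0$ for all large $n$. For a fixed distribution with some $r_y=0$, the lemma gives $\sigma\asymp\ln n$.

### 3.2. An estimator that tolerates negative cell estimates

We approximate $\varphi$ by functions that are smooth on the whole real line. With $C_E$ denoting Euler's constant, let
$$f_T(\theta)=-\frac1T+(1-C_E-\ln T)\theta+\int_0^T\frac{e^{-t\theta}-1+t\theta}{t^2}\,dt.\tag{3}$$
Let $L=\lceil(\ln k)/8\rceil$ and let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. Define numbers $K_l$ and weights $\omega_l$ through the Fejér-type kernel
$$\sum_{l=1}^LK_lz^l=\frac{z\,(1-\mathsf T_L(2z-1))}{2L^2(1-z)},\qquad \omega_l=\frac{3lK_l}{L^2+2}.$$
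Finally, put $F_T=\sum_l\omega_lf_{lT}$.

**Lemma 2** *(Approximation). We have $\sum_l\omega_l=1$ and $\sum_l|\omega_l|\le6^L$. For $\theta\ge0$ and $\varepsilon=1/(L^2T)$,*
$$0\le\varphi(\theta)-F_T(\theta)\le3\min\{\varepsilon,\varepsilon^2/\theta\}.$$

Appendix A.2 contains the proof.

Let $\widehat\gamma$ be our knowledge of the prevalence. Under *perfect* knowledge, $\widehat\gamma=\gamma$. Under *uncertain* knowledge, $\widehat\gamma$ is the proportion of positives in an independent, correctly reported sample of size $n'$. In that case we assume that $n/n'$ is bounded, and constants may depend on the bound.

Split the data into a pilot half and a main half, with proportions $\widehat\pi_1$ and $\widehat\pi_2$ of positive reports. Set $\widehat w=\max\{1,\widehat\gamma/\widehat\pi_1\}$. Each level $y$ has three *cells* $c$, one for each term of (1):

| cell $c$ | sign | value $\theta_c$ | event $E_c$ | variable $\xi_c$ |
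|---|---|---|---|---|
| $(1,y)$ | $+$ | $a_y$ | $\{\widetilde X=1,Y=y\}$ | $\widehat w\widetilde X\,1\{Y=y\}$ |
| $(0,y)$ | $+$ | $b_y$ | $\{Y=y\}$ | $(1-\widehat w\widetilde X)\,1\{Y=y\}$ |
| $(\bullet,y)$ | $-$ | $p_y$ | $\{Y=y\}$ | $1\{Y=y\}$ |

**Definition 2** *(Extrapolated MI estimator).* Let $n_c$ be the pilot count of $E_c$, and let
$$T_c=\frac{m}{8\widehat w\sqrt{L(n_c+L)}}.$$
Let $\xi_{c,1},\dots,\xi_{c,m}$ be the values of $\xi_c$ on the main half, with mean $\bar\xi_c$. Put
$$\widehat f_{c,T}=-\frac1T+(1-C_E-\ln T)\bar\xi_c+\int_0^T\frac{\prod_{i=1}^m(1-t\xi_{c,i}/m)-1+t\bar\xi_c}{t^2}\,dt,$$
and $\widehat F_c=\sum_l\omega_l\widehat f_{c,lT_c}$. The estimator $\widehat I$ is the average of $h(\widehat\gamma)+\sum_c\pm\widehat F_c$ and the same quantity with the halves exchanged.

The integrands are polynomials in $t$, so $\widehat I$ is explicit. It does not use $s$, $\delta$ or $\iota$.

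**Definition 3** *(Estimated variance).* Let $\widehat\theta_c$ be the positive part of the pilot mean of $\xi_c$, plus $\sqrt{1+n_c}/m$. Put
$$\widehat\ell_0(y)=\ln\frac{\widehat\theta_{0,y}}{(1-\widehat\gamma)\widehat\theta_{\bullet,y}},\qquad \widehat\ell_1(y)=\ln\frac{\widehat\theta_{1,y}}{\widehat\gamma\,\widehat\theta_{\bullet,y}},\qquad \widehat d=\widehat\ell_1-\widehat\ell_0.$$
On the main half, let $\widehat\beta$ be the mean of $\widehat d(Y)$ among positive reports. Let $\widehat\sigma^2$ be the empirical variance of $\widehat\ell_0(Y)+\widehat w\widetilde X(\widehat d(Y)-\widehat\beta)$ on that half.

If $\widehat\pi_1\widehat\pi_2\widehat\gamma(1-\widehat\gamma)=0$, which has exponentially small probability, we set $\widehat I=\widehat\beta=0$ and $\widehat\sigma=1$.

**Theorem 2** *(Extrapolated estimator, uniform expansion). Let*
$$B=\frac{k}{nL}+\sum_y\min\Big\{\frac1{nr_yL^3},\sqrt{\frac{p_y}{nL^3}}\Big\},\qquad G=\frac1n\Big(\sum_y(r_y^*)^{-2}\Big)^{1/2}.$$
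*Under perfect or uncertain prior knowledge, with $\psi_i$ the value of $\psi$ at observation $i$,*
$$\widehat I-I=\frac1n\sum_{i=1}^n(\psi_i-E\psi)+\beta(\widehat\gamma-\gamma)+O_P(B+k^{1/4}G).$$
*Moreover, $\widehat\beta-\beta$ and $\widehat\sigma-\bar\sigma$ are $O_P(\sqrt n\,G)$, where $\bar\sigma^2$ is the empirical variance of $\psi$ on the main half.*

Appendix A.3 contains the proof. In the setting of Theorem 1, $B$ and $G$ are of order $1/n$. So $\widehat I$ has the same limit law as $\widehat I_\gamma$ there, and splitting the sample costs nothing to first order.

## 4. Interval estimates in under-reported scenarios

### 4.1. Perfect prior knowledge

Uniform convergence in distribution means that the supremum, over the class, of the Kolmogorov distance to the limit tends to zero.

**Theorem 3** *(Exact range of asymptotic normality). Fix $\gamma,s\in(0,1)$, with $\gamma$ known. Let $k\ge2$, $0\le\delta\le(1-\gamma)/2$ and $0<\iota\le\gamma^2(1-\gamma)^2/8$ depend on $n$, and suppose that $N=n\iota\to\infty$. The following are equivalent.*

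*(a) The number of levels satisfies*
$$\frac{k}{\ln k}=o(\sqrt N)\qquad\text{and}\qquad\frac{k}{\ln^3k}=o\big(\delta\sqrt N+\ln^2N\big).\tag{4}$$

*(b) Uniformly over $\mathcal P(k,\delta,\iota)$, $\sqrt n(\widehat I-I)/\sigma\to\mathcal N(0,1)$ in distribution and $\widehat\sigma/\sigma\to1$ in probability.*

*(c) Some estimator $\check I$, which may be randomised and may use $s,\delta,\iota$, satisfies $\sqrt n(\check I-I)/\sigma\to\mathcal N(0,1)$ uniformly over $\mathcal P(k,\delta,\iota)$.*

*Condition (4) remains necessary if, in (c), we replace $\sigma$ by $\sigma_0$ and keep only the distributions with all $r_y>0$.*

Appendices A.4 and A.6 contain the proof. Under (4), the interval $\widehat I\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt n$ has coverage tending uniformly to $1-\alpha$. Since $\delta$ and $\iota$ are only lower bounds on $r_y$ and $I$, the caps on them exclude no distribution.

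For fixed $k$, condition (4) always holds. Normality is then uniform over all distributions with $I\ge\iota$, including those with $r_y=0$, as soon as $n\iota\to\infty$. For fixed $\iota$, the condition reads as follows.

| Lower bound on $p(x=0\mid y)$ | Exact range |
|---|---|
| fixed $\delta>0$ | $k=o(\sqrt n\ln n)$ |
| $\delta=n^{-a}$, $0<a<1/2$ | $k=o(n^{1/2-a}\ln^3n)$ |
| $\delta=0$ | $k=o\big((\ln n)^2(\ln\ln n)^3\big)$ |

The normalisation is part of the claim in (c). With an arbitrarily inflated standard error, normality could be manufactured by adding Gaussian noise.

### 4.2. Uncertain prior knowledge

In [14], uncertainty about the prevalence is explored by sensitivity analysis and simulation. Theorem 2 lets us include it in the interval.

**Corollary 1** *(Estimated prevalence). Let $k,\delta,\iota$ be as in Theorem 3 and satisfy (4). Let $\widehat\gamma$ come from an independent, correctly reported sample of size $n'$, with $n/n'$ bounded. Then, uniformly over $\mathcal P(k,\delta,\iota)$,*
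$$\frac{\widehat I-I}{\sqrt{\widehat\sigma^2/n+\widehat\beta^2\,\widehat\gamma(1-\widehat\gamma)/n'}}\to\mathcal N(0,1).$$

Appendix A.4 contains the proof.

## 5. Optimal accuracy in under-reported scenarios

The same estimator is rate-optimal whether or not (4) holds.

**Theorem 4** *(Minimax rate). Fix $\gamma,s\in(0,1)$, with $\gamma$ known. For $k\ge2$ and $0\le\delta\le(1-\gamma)/2$, let*
$$\mathcal R=\min\left\{1,\ \frac{\ln\min\{1/\delta,\sqrt n\}}{\sqrt n}+\frac{k}{n\ln k}+\min\Big\{\frac{k}{\delta n\ln^3k},\sqrt{\frac{k}{n\ln^3k}}\Big\}\right\}.$$
*On $\mathcal P(k,\delta,0)$, the estimator $\widehat I$ truncated to $[0,1]$ has error $O_P(\mathcal R)$. Conversely, there are $c_0,n_0>0$, depending only on $\gamma,s$, such that for $n\ge n_0$ every estimator $\check I$ satisfies*
$$\sup_{\mathcal P(k,\delta,0)}\Pr(|\check I-I|\ge c_0\mathcal R)\ge1/4.$$

Appendix A.7 contains the proof. For $\delta=0$, even a binary target has minimax rate $(\ln n)/\sqrt n$. No estimator can therefore achieve the $n^{-1/2}$ rate of Theorem 1 uniformly. The last term of $\mathcal R$ has no counterpart in the entropy rates for correctly reported data [8,15].

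## 6. Conclusions and future work

For non-differential under-reporting, we have found exactly how the number of levels, the proportion of true negatives and the effect size limit normal inference for the MI. A single estimator reaches this limit and attains the minimax rate.

The constants depend on $\gamma$ and $s$, and we have not optimised them or studied the estimator numerically. Theorem 3 does not cover effects of order $1/n$ or smaller. Natural next questions are the dependence on $s$ near $0$ or $1$, and the corresponding thresholds for several under-reported variables.

## Appendix A. Proofs of the theorems

### A.1. Proof of Lemma 1

Let $\rho=r_Y/(1-\gamma)$, which is bounded and has mean $1$. Let $S^2=E\ell_0^2$ and $v^2=\operatorname{Var}\ell_0$. The regularisation acts only when $\rho<1/2$, and then $\ell_0\le-\ln2$. Hence $\ell_0$ has the sign of $\rho-1$, and
$$|\rho-1|\lesssim|\ell_0|\lesssim|\rho-1|+\ell_0(\rho-1).$$
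The first inequality gives $\operatorname{Var}\rho\lesssim E\ell_0(\rho-1)\le v\sqrt{\operatorname{Var}\rho}$, so $\operatorname{Var}\rho\lesssim v^2$. The second then gives $E|\ell_0|\lesssim v$, so $S\asymp v$.

Since $p(\widetilde x=0,y)\ge(1-s)p_y$, we have $\sigma^2\ge(1-s)v^2$. Bounding relative entropy by the $\chi^2$-divergence gives $I\lesssim\operatorname{Var}\rho\lesssim\sigma^2$.

For $j=2,4$ and $u\in[0,1]$ we have $u|\ln(u/\gamma)|^j\lesssim(u-\gamma)^2$. Thus $E|\widetilde X\ell_1|^j\lesssim\operatorname{Var}\rho\lesssim S^2$. Jensen's inequality gives $|\beta|^j\lesssim E|\widetilde Xd|^j$. Taking $j=2$ yields $\|\widetilde Xd\|_2+|\beta|+\sigma\lesssim S$. This upper bound also holds without regularisation, and regularisation only decreases $|\ell_0|$. The last claim of the lemma follows.

Finally, $\ell_0(y)^2\lesssim1+\sqrt{np_y}$, and $|\ell_0(y)|\ge1$ implies $p_y\le S^2$. So $\max_y\ell_0(y)^2\lesssim1+S\sqrt n$. Together with the case $j=4$, this bounds $E\psi^4$. □

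### A.2. Proof of Lemma 2

Let $K(x)=\sum_lK_le^{-lx}$ for $x\ge0$. If $e^{-x}=\cos^2u$, then
$$K(x)=\cos^2u\,\Big(\frac{\sin Lu}{L\sin u}\Big)^2.$$
Hence $0\le K(x)\le\min\{1,1/(L^2x)\}$. Expanding at $u=0$ gives $\sum_llK_l=-K'(0)=(L^2+2)/3$, so the weights sum to one.

The coefficients of $\mathsf T_L(2z-1)$ alternate in sign, so their absolute values sum to $|\mathsf T_L(-3)|\le6^L$. Division by $1-z$ takes partial sums of coefficients. Therefore $|K_l|\le6^L/L^2$ and $\sum_l|\omega_l|\le6^L$.

For $\theta\ge0$,
$$f_T(\theta)=\varphi(\theta)-\int_T^\infty e^{-t\theta}t^{-2}\,dt.\tag{A.1}$$
Indeed, both sides have second derivative $(1-e^{-T\theta})/\theta$ and value $-1/T$ at zero. Their slopes at zero agree because $E_1(x)=\int_x^\infty e^{-t}\,dt/t=-C_E-\ln x+o(1)$ as $x\downarrow0$. A change of variable now gives
$$\varphi(\theta)-F_T(\theta)=\frac3{L^2+2}\int_T^\infty K(t\theta)\,t^{-2}\,dt,$$
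and the bounds on $K$ finish the proof. □

### A.3. Proof of Theorem 2

Let $\Delta=\widehat w-w$, which is $O_P(n^{-1/2})$. It suffices to work on the event $\sqrt m|\Delta|\le C_0$ for an arbitrary fixed $C_0$, on which constants may now depend. For large $n$ this event implies $\widehat w=\widehat\gamma/\widehat\pi_1\le2w$. "Conditionally" will mean given the pilot half and $\widehat\gamma$.

**Step 1: scales.** Fix a cell $c$ at level $y$ and drop its index. Put
$$q=\Pr(E_c),\qquad \mu=mq,\qquad \tau=\frac{\sqrt{1+\mu}}m,\qquad g=\frac1{nr_y^*}.$$
If $q=0$, then $\theta=0$ and $\widehat F=F_T(0)$, so the cell matters only in Step 4. Assume $q>0$.

Let $\theta^*=p_yr_y^*$ for the cell $(0,y)$, and $\theta^*=\theta$ for the other two. In all cases $\max\{\theta,qr_y^*\}\le\theta^*\le\theta+\tau$. It follows that
$$\frac{q/m}{\theta+\tau}\lesssim g,\qquad \sqrt{\frac qm}\Big(\frac\tau{\theta+\tau}+\ln\frac{\theta+\tau}{\theta^*}\Big)\lesssim g.\tag{A.2}$$
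For the second bound, each term in the bracket is at most $2\ln(1+\tau/\theta^*)\le2\ln(1+\tau/q)/r_y^*$. Moreover, $\sqrt\mu\,\ln(1+\sqrt{1+\mu}/\mu)$ is bounded on $(0,\infty)$.

The randomness of the pilot count enters through
$$H=\max\Big\{\frac{1+\mu}{1+n_c},\frac{1+n_c}{1+\mu}\Big\}^{1/2},\qquad \Lambda=\frac{(LT)^2\widehat w^2q}{m}=\frac{L\mu}{64(n_c+L)},\qquad V=6^LL^2H^2e^{2\Lambda}.$$
If $n_c\ge\mu/2$, then $4\Lambda\le L/8$ and $H^2\le2+(1+n_c)/(1+\mu)$. The complementary event has probability at most $e^{-\mu/8}$, and on it $4\Lambda\le\mu/16$ and $H^2\le1+\mu$. So every fixed moment of $H$ is bounded, and
$$EV^2\lesssim36^LL^4e^{L/8}\lesssim49^L\lesssim\sqrt k.$$
Consequently,
$$R:=\Big(\sum_cV_c^2g_c^2\Big)^{1/2}=O_P(k^{1/4}G).\tag{A.3}$$
We shall also use
$$(LH)^{-1}\lesssim t\tau\le LH\qquad(T\le t\le LT).\tag{A.4}$$

Let $\theta'$ be the conditional mean of $\xi$, which may be negative. We have $|\xi|\le\widehat w1_{E_c}$ and $|\theta'-\theta|\le C_0q/\sqrt m$. Hence $LT|\theta'-\theta|\le C_0\sqrt\Lambda$. Since $\theta\ge0$, this gives
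$$\int_0^{LT}(|\theta'|+t\theta'^2)e^{-t\theta'}dt\lesssim e^\Lambda.\tag{A.5}$$
It also gives $J:=\int_0^{LT}e^{-t\min\{\theta,\theta'\}}dt\lesssim e^\Lambda\min\{LT,1/\theta\}$. By (A.2) and (A.4),
$$6^Le^\Lambda Jq/m\lesssim Vg.\tag{A.6}$$

**Step 2: the non-linear terms.** Write $F=F_T$. Let $W_j$ be $m^{-j}$ times the $j$-th elementary symmetric polynomial of $\xi_1-\theta',\dots,\xi_m-\theta'$. Then
$$\prod_i(1-t\xi_i/m)=\sum_{j=0}^m(-t)^j(1-t\theta'/m)^{m-j}W_j.$$
Comparing Definition 2 with (3), we obtain
$$\widehat F=F(\theta')+F'(\theta')W_1+\sum_{j=0}^mA_jW_j,$$
$$A_j=(-1)^j\sum_l\omega_l\int_0^{lT}t^{j-2}\Big[(1-t\theta'/m)^{m-j}-1\{j\le1\}e^{-t\theta'}\Big]dt.$$
In these integrals $u=t\theta'$ satisfies $|u|\le m/8$, so $e^{-u-u^2/m}\le(1-u/m)^m\le e^{-u}$. The square bracket is therefore bounded in absolute value by $u^2e^{-u}/m$ for $j=0$, by $2(u^2+|u|)e^{-u}/m$ for $j=1$, and by $(8/7)^je^{-u}$ for $j\ge2$. Using (A.5),
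$$|A_0|\lesssim Vq/m,\qquad|A_1|\lesssim V/m,\qquad|A_j|\le6^L(8/7)^j(LT)^{j-2}J\quad(j\ge2).$$
Since $\sum_cq_c\le3$, Cauchy–Schwarz gives $\sum_c|A_{c,0}|\lesssim R$.

Now sum over the cells in one row of the table in Section 3.2. Their variables $\xi_c$ have disjoint supports. Terms with different $j$ are conditionally orthogonal, and centring every coordinate of a function of $j$ observations is an orthogonal projection. Thus, conditionally, for $j\ge1$,
$$E\Big(\sum_cA_{c,j}W_{c,j}\Big)^2\le\frac{\binom mj}{m^{2j}}\Big\|\sum_cA_{c,j}\,\xi_c^{\otimes j}\Big\|_2^2\le\sum_c\frac{A_{c,j}^2}{j!}\Big(\frac{\widehat w^2q_c}m\Big)^j.\tag{A.7}$$
For one cell, the term $j=1$ is $\lesssim V^2g^2$. By (A.6), the terms $j\ge2$ add up to at most a constant times
$$(6^LJq/m)^2\sum_{j\ge2}2^j\Lambda^{j-2}/j!\lesssim V^2g^2.$$
So $\sum_c\pm\sum_jA_{c,j}W_{c,j}$ has conditional second moment $\lesssim R^2$.

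**Step 3: the slope.** By (A.1), $f_t'(\theta)=1+\ln\theta+E_1(t\theta)$, extended by continuity at $\theta=0$. Also $|E_1(x)-\ln(1+1/x)|\lesssim1/(1+x)$. Comparing $\ln(\theta+1/t)$ with $\ln(\theta+\tau)$ by means of (A.4), we get
$$|f_t'(\theta)-1-\ln(\theta+\tau)|\lesssim L^2H^2\frac\tau{\theta+\tau}\qquad(T\le t\le LT).$$
Put $e_0=F'(\theta)-1-\ln\theta^*$ and $e_1=F'(\theta')-1-\ln\theta^*$. Lemma 2 and (A.2) give $\sqrt{q/m}\,|e_0|\lesssim Vg$. Between $\theta$ and $\theta'$ we have $|F''|\le6^LJ$, so (A.6) gives the same bound for $e_1$. By Taylor's theorem,
$$F(\theta')+F'(\theta')W_1=F(\theta)+(1+\ln\theta^*)(\bar\xi-\theta)+e_1W_1+e_0(\theta'-\theta)+O(6^LJq^2/m).$$
The last two terms are $O(\sqrt q\,Vg)$, so their sum over cells is $O(R)$. The sum of the terms $\pm e_1W_1$ has conditional second moment $\lesssim R^2$, as in (A.7).

**Step 4: the approximation error.** We have $1/(L^2T)\lesssim1/(mL)+\varepsilon'$, where $\varepsilon'=\sqrt{n_c}/(mL^{3/2})$. Lemma 2 gives
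$$|F(\theta)-\varphi(\theta)|\lesssim1/(mL)+\min\{\varepsilon',\varepsilon'^2/\theta\}.$$
The minimum is read as zero if $n_c=0$. As $E\varepsilon'^2=q/(mL^3)$, its mean is at most $\min\{\sqrt{q/(mL^3)},\,q/(mL^3\theta)\}$. For the cell $(0,y)$ we have $q/\theta=1/r_y$, and for the other cells $q\le\theta$. The total approximation error is therefore $O_P(B)$.

**Step 5: assembling the halves.** At each level the signed sum of the three differences $\bar\xi_c-\theta_c$ is zero. Let $\mathbb P_m$ denote the average over the main half. By Steps 2–4 and (A.3), up to $O_P(B+k^{1/4}G)$ the quantity $h(\widehat\gamma)+\sum_c\pm\widehat F_c-I$ equals
$$h(\widehat\gamma)-h(\gamma)+(\widehat w\widehat\pi_2-\gamma)\ln\frac\gamma{1-\gamma}+(\mathbb P_m-E)(\ell_0+w\widetilde Xd)+\Delta\,\mathbb P_m(\widetilde Xd).\tag{A.8}$$
With $\pi=s\gamma$, we have $\pi\Delta=\widehat\gamma-\gamma-w(\widehat\pi_1-\pi)+O_P(1/n)$. By Lemma 1, the last term of (A.8) is
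$$\beta(\widehat\gamma-\gamma)-w\beta(\widehat\pi_1-\pi)+O_P(\sigma/n).$$

Now average over the two orders of the halves. The average of $\widehat w\widehat\pi_2$ is
$$\frac{\widehat\gamma}2\Big(\frac{\widehat\pi_2}{\widehat\pi_1}+\frac{\widehat\pi_1}{\widehat\pi_2}\Big)=\widehat\gamma+O_P(1/n).$$
Since $h'(\gamma)=-\ln(\gamma/(1-\gamma))$, the first three terms of (A.8) cancel up to $O_P(1/n)$. The others give the stated linear terms. Finally, $(1+\sigma)/n\lesssim G$ because $|\ell_0(y)|\lesssim1/r_y^*$. This proves the expansion.

**Step 6: the estimated variance.** Let $\bar\xi^\circ$ be the pilot mean of $\xi$ with $w$ in place of $\widehat w$, and put $Z=H+|\bar\xi^\circ-\theta|/\tau$. Step 1 and Rosenthal's inequality give $EZ^6\lesssim1$.

Using $\widehat w$ changes the pilot mean by at most $|\Delta|n_c/m\lesssim H\tau$. Hence $|\widehat\theta-(\theta+\tau)|\lesssim Z\tau$. Also $\widehat\theta\ge\tau/H$, so $\theta+\tau\lesssim Z^2\widehat\theta$. Therefore
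$$|\ln\widehat\theta-\ln(\theta+\tau)|\lesssim Z^3\tau/(\theta+\tau).$$
By (A.2), $\sum_cq_c(\ln\widehat\theta_c-\ln\theta_c^*)^2=O_P(nG^2)$.

It follows that $\widehat\ell_0-\ell_0$ and $\widetilde X(\widehat d-d)$ have $L^2$ norm $O_P(\sqrt nG)$. By the conditional Markov inequality, so do their empirical norms on the main half. The remaining errors come from $\widehat w-w$ and from averaging $d$ over positive reports. They are $O_P(\sigma/\sqrt n)=O_P(\sqrt nG)$. Cauchy–Schwarz now gives the claim for $\widehat\beta$, and the triangle inequality gives it for $\widehat\sigma$. □

### A.4. Proof of sufficiency in Theorem 3, and of Corollary 1

Assume (4), and consider any sequence of distributions in the class. By Lemma 1, $\sqrt N\lesssim\sigma\sqrt n$. We claim that
$$B+k^{1/4}G=o(\sigma/\sqrt n).\tag{A.9}$$
The term $k/(nL)$ is $o(\sqrt N/n)$ by the first condition. Put $\bar k=k/L^3$, so that $k^{3/4}\lesssim\bar k$. By passing to subsequences, it suffices to treat two cases.

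*Case $\delta\sqrt N\ge\ln^2N$.* Since $r_y^*\ge r_y\ge\delta$, the rest of $B+k^{1/4}G$ is $\lesssim\bar k/(n\delta)=o(\sqrt N/n)$.

*Case $\delta\sqrt N<\ln^2N$.* Here $\bar k=o(\ln^2N)$. Each summand of $B$ is at most $1/(nr_y^*)$. So the levels with $r_y^*\ge N^{-1/4}$ contribute $O(kN^{1/4}/n)=o(\sqrt N/n)$ to $B+k^{1/4}G$.

Let $M$ be the total probability of the other levels. On these, $|\ell_0|\gtrsim\ln N$ and $(r_y^*)^{-2}\lesssim np_y$ for large $N$. Lemma 1 gives $M\lesssim\sigma^2/\ln^2N$. By Cauchy–Schwarz, they contribute at most a constant times
$$(\sqrt{\bar k}+k^{1/4})\sqrt{M/n}\lesssim\frac{\sqrt{\bar k}}{\ln N}\,\frac\sigma{\sqrt n}=o(\sigma/\sqrt n).$$
This proves (A.9).

Lemma 1 also gives $E\psi^4/(n\sigma^4)\to0$. Lyapunov's theorem yields the normal limit of the average of the $\psi_i$, and Chebyshev's inequality yields $\bar\sigma/\sigma\to1$. Theorem 2 and (A.9) now give (b), which implies (c).

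For Corollary 1, the two linear terms in Theorem 2 are independent, and each is asymptotically normal after standardisation. Their total variance is $\sigma^2/n+\beta^2\gamma(1-\gamma)/n'$. The ratio of its estimate to this value tends to one, because $\widehat\sigma-\sigma$ and $\widehat\beta-\beta$ are $o_P(\sigma)$ and $1/n'\lesssim1/n$. □

### A.5. Two indistinguishable priors

**Lemma 3** *(Matching moments). There is an absolute constant $C$ such that, for each integer $D\ge2$, there are random variables $U^+,U^-\in[0,D^2]$ with equal moments up to order $D$, $EU^\pm\le C$ and $E(U^\pm)^2\le CD$. They satisfy*
$$E\varphi(U^++t)-E\varphi(U^-+t)=\int_0^\infty(u-t)_+\,\Omega(u)\,du\qquad(t\ge0),$$
*where $\Omega\ge0$ everywhere and $\Omega\ge1/C$ on $(0,2]$.*

*Proof.* On the nodes $\{0,2,3\}\cup\{1^2,\dots,D^2\}$ put the divided-difference weights $\zeta(x)=(D!)^2/\prod_{x'\ne x}(x'-x)$. They annihilate polynomials of degree at most $D+1$. By partial fractions,
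$$\sum_x\frac{\zeta(x)}{u+x}=\frac1{u(u+2)(u+3)\prod_{j\le D}(1+u/j^2)}.\tag{A.10}$$
The right side is bounded below on $(0,2]$, uniformly in $D$.

We have $\zeta(0)=1/6$. The weights at $2$ and $3$ are bounded, since $\prod_j(1-x/j^2)$ converges to a non-zero limit for $x=2,3$. For $1\le j\le D$,
$$\prod_{0\le i\le D,\,i\ne j}|j^2-i^2|=\tfrac12(D-j)!\,(D+j)!\ge\tfrac12(D!)^2,$$
so $|\zeta(j^2)|\le2/|(j^2-2)(j^2-3)|$.

The positive and negative parts of $\zeta$ thus have a common mass of order one. Normalise them to obtain the laws of $U^\pm$. The moment claims follow from the bounds just proved.

Let $\Omega$ be (A.10) divided by that mass. The difference of expectations in the lemma has second derivative $\Omega(t)$, and it vanishes at infinity together with its first derivative. Integrating twice gives the formula. □

Let $k$ be large, $D=\lceil4\ln k\rceil$ and $\eta=\gamma(1-\gamma)/2$. Let $0\le\delta\le(1-\gamma)/2$ and $0\le\iota\le\eta^2/2$. We use three kinds of levels.

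- Two *anchors* have probability $\iota/(4\eta^2)$ each, and $r=1-\gamma\pm\eta$. By Pinsker's inequality they ensure $I\ge\iota$.
- There are $k-3$ *active* levels, of total probability $M$. Each is determined by its own independent copy $U$ of $U^+$ (first prior) or of $U^-$ (second prior).
- One *reservoir* takes the values of $a,b$ that make the totals $\gamma$ and $1-\gamma$. If $M\le\eta/2$, it has probability at least $1/2$ and $|r-(1-\gamma)|\le2M\le\eta$.

For a small constant $\alpha=\alpha(\gamma,s)>0$, the active levels follow one of two designs.

*Sparse design.* Put $\varepsilon=\alpha\min\{1/(nD),1/k\}$ and $(a,b)=\varepsilon\big(\gamma U,(1-\gamma)(U+1)\big)$. Here $r\ge1-\gamma$.

*Boundary design.* Take a number $\kappa$ with
$$\max\Big\{\delta,\sqrt{\frac k{nD^3}}\Big\}\le\kappa\le\frac1{4D^2},\qquad k\ge D^2\ln^2(1/\kappa).\tag{A.11}$$
Each active level has probability $P=\alpha/(n\kappa^2D^3)$ and $r=\kappa(1+U)\le1/2$. Put $\varepsilon=P\kappa$.

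In the boundary design, $M\le\alpha\le\eta/4$. In the sparse design, $EM\le\eta/8$ for small $\alpha$, and Hoeffding's inequality gives $\Pr(M>\eta/4)\le\exp(-c_1k/D^4)$ for a constant $c_1>0$. This also holds if some levels use $U^+$ and the others $U^-$. When $M>\eta/2$, we reset all $U$ to zero. Both priors are then supported on members of $\mathcal P(k,\delta,\iota)$ with all $r_y>0$.

**Lemma 4** *(Separation without detection). In either design the following hold as $k\to\infty$, uniformly in $n,\delta,\iota,\kappa$. The total variation distance between the two mixture laws of the sample tends to zero. There are a number $I_0$ and a constant $c_2>0$ such that, with probability tending to one, $I\ge I_0+c_2k\varepsilon$ under the first prior and $I\le I_0-c_2k\varepsilon$ under the second.*

*Proof.* A level contributes
$$\Psi(a,b)=a\ln\frac a{\gamma(a+b)}+b\ln\frac b{(1-\gamma)(a+b)}$$
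to $I$. In the sparse design,
$$\Psi=\varepsilon\big[\gamma\varphi(U)+(1-\gamma)\varphi(U+1)-\varphi(U+1-\gamma)\big].$$
By Lemma 3, its two means differ by
$$\varepsilon\int_0^\infty\big[\gamma u+(1-\gamma)(u-1)_+-(u-1+\gamma)_+\big]\Omega(u)\,du\gtrsim\varepsilon.$$
Indeed, the bracket is non-negative by convexity and equals $\gamma u$ for $u\le1-\gamma$.

In the boundary design, $\Psi$ is $\varepsilon\varphi(1+U)+P\varphi(1-r)$ plus an affine function of $U$. The first term gives a difference $\gtrsim\varepsilon$. The second gives $O(\varepsilon2^{-D})$, by moment matching, $r\le1/2$, $Er\lesssim\kappa$ and the series $\varphi(1-r)=-r+\sum_{l\ge2}r^l/(l(l-1))$. In both designs, the mean total contributions of the active levels therefore differ by $\gtrsim k\varepsilon$.

In the sparse design, $0\le\Psi\lesssim\varepsilon(1+U)$. In the boundary design, $\Psi$ is Lipschitz in $U$ with constant $\lesssim\varepsilon\ln(1/\kappa)$. The total has standard deviation $\lesssim\varepsilon\sqrt{kD}$ or $\lesssim\varepsilon\ln(1/\kappa)\sqrt{kD}$, respectively. Both are $o(k\varepsilon)$, the second by (A.11).

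On $\{M\le\eta/2\}$, the reservoir's contribution is a function of $\varepsilon\sum U$ with bounded Lipschitz constant. That sum has the same mean under both priors, and standard deviation $o(k\varepsilon)$. Chebyshev's inequality proves the separation.

For the total variation, change the active levels from $U^+$ to $U^-$ one at a time. Condition on the other active levels, and suppose that their probability is at most $\eta/4$. For large $k$, no value of the remaining $U$ then causes a reset. The law of one observation is affine in $U$. We write it as $\big(1+(U-D^2)\chi\big)Q$, where $Q$ is the law at $U=D^2$ and $E_Q\chi=0$.

Only the two outcomes of this level and the two outcomes of the reservoir move, each at rate $O(\varepsilon)$. The reservoir outcomes have $Q$-probability $\gtrsim1$. The active outcomes have $Q$-probability $\gtrsim\varepsilon D^2$ in the sparse design. In the boundary design they have $Q$-probability $\gtrsim P$, because $0<s<1$. Thus $E_Q\chi^2\lesssim\varepsilon/D^2$ or $E_Q\chi^2\lesssim\varepsilon^2/P$, respectively. In both cases $nD^4E_Q\chi^2\lesssim\alpha D$, and we choose $\alpha$ so that $nD^4E_Q\chi^2\le D/e^2$.

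Expand the likelihood ratio of the sample in elementary symmetric polynomials of the $n$ values of $\chi$. These are orthogonal under $Q^{\otimes n}$. Terms of order at most $D$ agree under the two mixtures, and the $l$-th moments of $U^\pm-D^2$ differ by at most $D^{2l}$. The squared $L^2(Q^{\otimes n})$ distance between the mixture densities is therefore at most
$$\sum_{l>D}\frac{(D/e^2)^l}{l!}\le\sum_{l>D}e^{-l}\le k^{-4}.$$
Summing over the active levels bounds the total variation by $k\big(k^{-2}+\exp(-c_1k/D^4)\big)$, which tends to zero. □

### A.6. Proof of necessity in Theorem 3

Suppose that (4) fails. Along a subsequence we shall find a design with $k\to\infty$ and
$$k\varepsilon\asymp\sqrt{\iota/n},\qquad \sigma^2+\sigma_0^2\lesssim\iota\ \text{ on the supports of both priors}.\tag{A.12}$$
We may decrease $k$, since levels can have probability zero. In the last bound of Lemma 1, the anchors contribute $O(\iota)$ and the reservoir $O(M^2)$. The active levels contribute $O(M)$ in the sparse design and $O(M\ln^2(1/\kappa))$ in the boundary design.

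*The first condition fails.* Pass to a subsequence and decrease $k$ so that $k/D\asymp\sqrt N$. In the sparse design, $k\varepsilon\asymp\sqrt N/n=\sqrt{\iota/n}$. Also
$$M\lesssim k\varepsilon D^2\asymp\iota D^2/\sqrt N\lesssim\iota,$$
which gives (A.12).

*The first condition holds and the second fails.* Pass to a subsequence and decrease $k$ so that $\bar k:=k/D^3\asymp\delta\sqrt N+\ln^2N$. The first condition still holds. Take
$$\kappa=\max\{\delta,\ln^2N/\sqrt N\}\asymp\bar k/\sqrt N.$$
Then
$$\kappa D^2\asymp\frac{k}{D\sqrt N}\to0,\qquad \frac{\kappa}{\sqrt{\bar k/n}}\asymp\sqrt{\bar k/\iota}\to\infty,\qquad \ln^2(1/\kappa)\le\ln^2N\lesssim\bar k.$$
So (A.11) holds eventually. In the boundary design, $k\varepsilon=\alpha\bar k/(n\kappa)\asymp\sqrt{\iota/n}$ and $M\asymp\iota/\bar k$. Hence $M\ln^2(1/\kappa)\lesssim\iota$, which gives (A.12).

Now suppose that (c) holds, with either $\sigma$ or $\sigma_0$. Let $\Phi$ be the standard normal distribution function. By (A.12) and the separation in Lemma 4, there is $c_3>0$ such that
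$$\Pr(\check I\le I_0)\le\Phi(-c_3)+o(1)\quad\text{and}\quad\Pr(\check I\le I_0)\ge\Phi(c_3)-o(1)$$
under the first and second mixtures, respectively. This is impossible, because their total variation distance tends to zero. □

### A.7. Proof of Theorem 4

*Upper bound.* Let $\kappa_0=\max\{\delta,n^{-1/2}\}$, which is at most $(1-\gamma)/2$ for large $n$. Since $r_y^*\gtrsim\kappa_0$, Lemma 1 gives $\sigma\lesssim\ln(1/\kappa_0)$. By $r_y\ge\delta$ and Cauchy–Schwarz, $B$ is at most a constant times the last two terms of the sum in $\mathcal R$. Also $G\lesssim\min\{\sqrt k/(n\delta),\sqrt{k+n}/n\}$, so
$$k^{1/4}G\lesssim\frac{k^{3/4}}n+\min\Big\{\frac{k^{3/4}}{n\delta},\frac{k^{1/4}}{\sqrt n}\Big\}.$$
This is dominated by the same two terms. Theorem 2 and truncation give the upper bound.

*Lower bound.* It suffices to treat each of the three terms, capped at one. An estimator whose error is below half the separation of two hypotheses gives a test between them. The two error probabilities of any test sum to at least one minus the total variation distance.

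For the first term, use a reservoir and one level of probability $\eta/2$ with $r\in[\kappa_0,\kappa_0+\alpha/\sqrt n]$, where $\alpha\le1/2$. All four observable outcomes have probability $\gtrsim1$. The $\chi^2$-divergence between the endpoint laws is thus $O(\alpha^2/n)$ per observation. For small $\alpha$, the two sample laws are within $1/2$ in total variation. The reservoir's proportion of true negatives is at least $1-\gamma$, and $r\le3\kappa_0/2$. Hence
$$-\frac{dI}{dr}\ge\frac\eta2\ln\frac{1-\gamma}r\gtrsim\ln(1/\kappa_0).$$
This gives the first term, which dominates the others when $k$ is bounded.

For $k$ above a sufficiently large constant, apply Lemma 4 with $\iota=0$. The sparse design gives $\min\{1,k/(nD)\}$, which is the second term.

With $\kappa=\max\{\delta,\sqrt{k/(nD^3)}\}$, the third term is of order $k/(n\kappa D^3)$. The boundary design gives this whenever (A.11) holds. If $\kappa>1/(4D^2)$, the third term is dominated by the second. If instead $\kappa\le1/(4D^2)$ and $k<D^2\ln^2(1/\kappa)$, then
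$$\frac{k}{n\kappa D^3}\le\sqrt{\frac k{nD^3}}\le\frac{\ln(1/\kappa)}{\sqrt n}\le\frac{\ln(1/\kappa_0)}{\sqrt n},$$
since $k\ge D^3$ implies $\kappa\ge\kappa_0$. The third term is then dominated by the first. □

## References

[1] C. Butucea, Y. Issartel, Locally differentially private estimation of nonlinear functionals of discrete distributions, arXiv:2107.03940, 2021.

[2] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Stat. 39 (2011).

[3] C. Elkan, K. Noto, Learning classifiers from only positive and unlabeled data, in: ACM SIGKDD, 2008, pp. 213–220.

[4] Y. Han, J. Jiao, T. Weissman, Minimax rate-optimal estimation of divergences between discrete distributions, arXiv:1605.09124, 2016.

[5] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Stat. 19 (1948).

[6] Y. Issartel, Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums, arXiv:2611.25063, 2026.

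[7] J. Jiao, Y. Han, T. Weissman, Minimax estimation of the $L_1$ distance, arXiv:1705.00807, 2017.

[8] J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions, IEEE Trans. Inf. Theory 61 (2015).

[9] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Relat. Fields 113 (1999).

[10] L. Paninski, Estimation of entropy and mutual information, Neural Comput. 15 (2003).

[11] T. Sakai, G. Niu, M. Sugiyama, Information-theoretic representation learning for positive-unlabeled classification, arXiv:1710.05359, 2017.

[12] A. Schick, On asymptotically efficient estimation in semiparametric models, Ann. Stat. 14 (1986).

[13] T. Schürmann, Bias analysis in entropy estimation, J. Phys. A 37 (2004).

[14] K. Sechidis, M. Sperrin, E.S. Petherick, M. Luján, G. Brown, Dealing with under-reported variables: an information theoretic solution, Int. J. Approx. Reason. 85 (2017) 159–177.

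[15] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inf. Theory 62 (2016).

[16] Z. Yu, Y. Miao, Some asymptotic behaviors for the plug-in estimator of entropy, arXiv:2409.19340, 2024.

[17] Z. Yu, Y. Miao, Berry–Esseen bounds for estimators of entropy and diversity indices on countable alphabets, arXiv:2604.11489, 2026.
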